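# Best near-interpolation by curves: the number of knots for fixed data sites

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\eta$ minimize $\int_0^1|f^{(m)}|^2$ among the curves in $\mathbb R^d$ that pass within tolerances $\varepsilon_i$ of $n$ data points at fixed, distinct sites. We compare the number $K$ of knots of the spline $\eta$ with the least number $N$ of pieces of any piecewise polynomial of order $2m$ that is within $\varepsilon$ of the data. Tolerances fixed in advance can give $K\ge n-m$ while $N\le2$. We show that, if the tolerances are drawn independently from an explicit distribution on $[\varepsilon\,..\,(1+\theta)\varepsilon]$, $0<\theta\le1$, then
$$\mathbf E K\le C_{m,d}\,N L\,(\theta^{-2}\log n)^{1/(2m)}$$
for all data and all sites. Here $L=\log((2+H/\varepsilon)/h)$, with $H$ the diameter of the data and $h$ the smallest gap between sites. For $m\ge2$, no other distribution of independent, identically distributed tolerances in $[\varepsilon\,..\,2\varepsilon]$ improves the worst-case ratio $\mathbf EK/N$ by more than a factor of order $(\log\log n)^{1/(2m)}$. We also bound $K$ for tolerances adapted to scalar data, and for equal tolerances when the data carry noise smaller than the tolerance.

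## 1. Introduction

A best near-interpolant is a spline whose knots occur only at active constraints. In [K], Kersey offers this as a main reason for using near-interpolation: the minimization selects the knots by itself, and typically selects few. In his example, 13 of 49 constraints are active. The purpose of this paper is to determine how good that selection is, compared with the best possible placement of knots.

Let $m,d\ge1$, $n\ge2$ and $X:=L_2^{(m)}([0\,..\,1]\to\mathbb R^d)$. Given **sites** $0\le t_1<\dots<t_n\le1$, **data** $z_i\in\mathbb R^d$ and **tolerances** $\varepsilon_i>0$, a **best near-interpolant** is a solution $\eta$ to
$$\underset{f\in X}{\text{minimize}}\ \Big\{J(f):=\int_0^1|f^{(m)}|^2\ :\ |f(t_i)-z_i|\le\varepsilon_i,\ i=1{:}n\Big\}.\tag{A}$$
This is problem (A) of [K] with constraints on positions only. Constraints on derivatives and free sites are not treated here. The solutions are natural splines of order $2m$, and we write $K$ for the number of their knots.

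Our benchmark is as follows. Call $(S_i)$ an **$N$-piece sequence** if $1{:}n$ splits into $N$ runs of consecutive indices, on each of which $S_i=p(t_i)$ for some polynomial curve $p$ of order $2m$ (degree $<2m$). Let $N_\varepsilon(z)$ be the least $N$ for which some $N$-piece sequence satisfies $|S_i-z_i|\le\varepsilon$ for all $i$. Any spline of order $2m$ within $\varepsilon$ of the data has at least $N_\varepsilon(z)-1$ knots, wherever they are placed and whatever their multiplicities. Put
$$h:=\min_i(t_{i+1}-t_i),\qquad H:=\max_{i,j}|z_i-z_j|,\qquad L:=\log\frac{2+H/\varepsilon}{h}.$$

With prescribed tolerances, the selection can fail completely. For any tolerances in $[\varepsilon\,..\,2\varepsilon]$, there are data with $N_\varepsilon(z)\le2$ and $K\ge n-m$ (Example 7.1). Our main result, Theorem 5.3, says that a slight randomization removes this failure. For $0<\theta\le1$, there is a distribution on $[\varepsilon\,..\,(1+\theta)\varepsilon]$, depending on neither the data nor the positions of the sites, such that independent tolerances drawn from it give
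$$\mathbf EK\le C_{m,d}\,N_\varepsilon(z)\,L\,(\theta^{-2}\log n)^{1/(2m)}.\tag{1.1}$$
Thus one convex problem yields a curve, within $(1+\theta)\varepsilon$ of the data, that is as smooth as every curve within $\varepsilon$ and has nearly as few knots as every spline of its order within $\varepsilon$. This is so although $J$ is quadratic and contains no penalty on the number of knots.

When $H/\varepsilon$ and $1/h$ are bounded by powers of $n$ and $\theta$ is fixed, the loss in (1.1) is of order $(\log n)^{1+1/(2m)}$. For $m\ge2$, this exponent is the best possible for independent, identically distributed tolerances (Example 7.5).

We prove two further bounds. For $d=1$, tolerances adapted to the data give $K\le C_m\theta^{-1/m}N_\varepsilon(z)L$ (Theorem 6.1), and for $m\ge2$ the factor $L$ is needed (Example 7.2). If the data carry noise smaller than the tolerance, then the noise can replace the randomization (Theorem 5.5). For instance, for cubic splines with equal tolerances and bounded noise with bounded density, $\mathbf EK$ is at most of order $(NL)^{4/5}n^{1/5}$, where $N$ counts the pieces needed for the noise-free data.

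All the upper bounds rest on a deterministic description of the solutions to (A), given in Theorem 4.1. It is derived from the optimality conditions in [K].

For $d=1$, problem (A) goes back to [A67], [L69] and [MS69]. Methods for computing its solutions are given in [K03] and [Le09]. We know of no earlier bound for $K$ in terms of best approximation with free knots. For $m=d=1$ the solution is a taut string, whose derivative is known to have the fewest local extremes [DK01], but this does not limit its knots. Problem (A) is also a hard-constraint form of support vector regression; for the soft-constraint form, the asymptotic fraction of support vectors is studied in [SC09]. Splines with few knots are usually obtained by other means, such as knot removal [LM87] or total variation penalties [MG97].

Several of our tools are borrowed. The monotone flux in Section 3 is in the spirit of energy proofs of Saint-Venant's principle [T65]. Random perturbation of a worst case is the idea of smoothed analysis [ST04], and exponentially distributed shifts are used for graph decomposition in [MPX13]. We also use the entropy estimate of [BS67] and the decay of inverse B-spline Gram matrices [dB76], [D77].

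## 2. Additional notation

The letters $C$ and $c$ denote positive constants that depend only on $m$ and $d$ and may change from line to line. A **dyadic interval of level $j$** is an interval $[l2^{-j}\,..\,(l+1)2^{-j})$ with $l\in\mathbb Z$. The length of an interval $I$ is $|I|$.

A **natural spline** is a curve $f\in C^{2m-2}(\mathbb R\to\mathbb R^d)$ that is polynomial of order $2m$ between the sites and has $f^{(m)}=0$ outside $[t_1\,..\,t_n]$. Its **multipliers** are
$$\mu_i:=(-1)^m\big(f^{(2m-1)}(t_i^+)-f^{(2m-1)}(t_i^-)\big),$$
and its **knots** are the sites with $\mu_i\ne0$. Integration by parts gives
$$\int_0^1f^{(m)}\cdot g^{(m)}=\sum_i\mu_i\cdot g(t_i),\qquad g\in X.\tag{2.1}$$

**Proposition 2.2** ([K: Theorems 3.1, 4.2 and 5.8]). *Solutions to (A) exist, and all have the same $m$th derivative. A curve $\eta$ that satisfies the constraints solves (A) iff it is a natural spline with $\mu_i=w_i(z_i-\eta(t_i))$, where $w_i\ge0$, and $w_i=0$ whenever $|\eta(t_i)-z_i|<\varepsilon_i$.*

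In [K] the points $0$ and $1$ are sites. This can be arranged by adding them with infinite tolerance. By Proposition 2.2, $K$ does not depend on the choice of solution. It is a semialgebraic, hence measurable, function of the data and tolerances.

The following hypothesis is in force throughout Sections 3 and 4. In it, and in the corresponding $L$, the number $H$ may be any upper bound for the diameter of the data.

**Condition 2.3.** *$S$ is an $N$-piece sequence, $0<\gamma\le1$, the data have diameter at most $H$, and*
$$|z_i-S_i|+\gamma\varepsilon\le\varepsilon_i\le2\varepsilon,\qquad i=1{:}n.$$

## 3. The energy flux

Let $\eta$ solve (A), with multipliers $\mu_i$. Fix a run $a{:}b$ of $S$ that has at least $2m$ indices, and let $p$ be its polynomial. On $\Omega:=(t_a\,..\,t_b)$, put $u:=\eta-p$ and define the **flux**
$$F:=\sum_{j=0}^{m-1}(-1)^j\,u^{(m+j)}\cdot u^{(m-1-j)},$$
taken to be right-continuous at the sites. By Condition 2.3,
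$$|u(t_i)|\le4\varepsilon\quad\text{for } t_i\in\Omega.\tag{3.1}$$

**Lemma 3.2.** *(i) For $x<y$ in $\Omega$,*
$$F(y)-F(x)\ge\int_x^y|u^{(m)}|^2+\gamma\varepsilon\sum_{x<t_i\le y}|\mu_i|.$$
*In particular, $F$ is nondecreasing.*

*(ii) $|F|\le C(H+\varepsilon)^2h^{-6m}$ on $\Omega$.*

**Proof:** Between sites $u^{(2m)}=0$, and the derivative of $F$ telescopes to $|u^{(m)}|^2$. At a site only $u^{(2m-1)}$ jumps, so $F$ jumps by $-\mu_i\cdot u(t_i)$. By Proposition 2.2 and Condition 2.3,
$$-\mu_i\cdot u(t_i)=\mu_i\cdot(z_i-\eta(t_i))-\mu_i\cdot(z_i-S_i)\ge\varepsilon_i|\mu_i|-(\varepsilon_i-\gamma\varepsilon)|\mu_i|.$$
This proves (i).

For (ii), translate so that $z_1=0$, and let $B:=H+2\varepsilon$. Both $\eta$ and $p$ are bounded by $B$ at the sites of the run. By Lagrange interpolation at $2m$ of them, $p$ and its derivatives are bounded by $CBh^{1-2m}$ on $[0\,..\,1]$.

A sum of disjoint smooth bumps of width $h$ interpolates the data, so $J(\eta)^{1/2}\le CBh^{-m}$. Comparing $\eta$ with its Lagrange interpolant at $m$ sites gives $|\eta|\le CBh^{-m}$ on $[0\,..\,1]$. Markov's inequality on each $[t_i\,..\,t_{i+1}]$ now gives $|u^{(r)}|\le CBh^{-3m}$ on $\Omega$ for $r<2m$, and (ii) follows. □

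The next lemma is what allows arbitrary sites. It says that, where the flux is large and nearly constant, the sites must lie in a few small clusters.

**Lemma 3.3.** *There is $\kappa>0$, depending only on $m$ and $d$, with the following property. Let $T\subset\Omega$ be an interval on which $F$ has one sign and $0<\Phi\le|F|\le(1+\kappa)\Phi$. Then the sites in $T$ can be covered by $m^d$ intervals of length at most $C(\varepsilon^2/\Phi)^{1/(2m-1)}$.*

**Proof:** For a compact interval $W\subset T$ of length $\ell>0$, put
$$M:=\max_W|u|,\qquad D:=\ell^{m-1/2}\|u^{(m)}\|_{L_2(W)}.$$
Rescale $W$ to $[0\,..\,1]$. This multiplies $F$ by $\ell^{2m-1}$, and the $L_2$-norm of $u^{(m)}$ becomes $D$. Let $\varphi\ge0$ be a fixed smooth function with integral $1$ and support in $(0\,..\,1)$. Integration by parts gives
$$\int\varphi F=\sum_{j=0}^{m-1}\int u^{(m)}\cdot(\varphi\,u^{(m-1-j)})^{(j)}.$$
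The rescaled derivatives of $u$ of order less than $m$ are bounded by $C(D+M)$. Hence $\Phi\ell^{2m-1}\le C_1D(D+M)$. On the other hand, $D^2\le\kappa\Phi\ell^{2m-1}$ by Lemma 3.2(i). Choose $\kappa$ so that $\kappa C_1=1/(1+4\sqrt d)$. Then, for every such $W$,
$$D\le\frac{M}{4\sqrt d}\qquad\text{and}\qquad\Phi\,\ell^{2m-1}\le CM^2.\tag{3.4}$$
It therefore suffices to cover the sites in $T$ by $m^d$ compact subintervals on which $M\le8\sqrt d\,\varepsilon$.

Start with the convex hull $W$ of these sites, and suppose that $M>8\sqrt d\,\varepsilon$. Some coordinate $v$ of $u$ has $\max_W|v|\ge M/\sqrt d>8\varepsilon$. By (3.1) and (3.4), its oscillation on $W$ is at least $M/(2\sqrt d)>D$.

If $v'$ had $m-1$ zeros in $W$, then each of $v',\dots,v^{(m-1)}$ would vanish somewhere in $W$, by Rolle's theorem. The oscillation of $v$ would then be at most $\ell^{m-1}\int_W|v^{(m)}|\le D$. So $m\ge2$, and $W$ splits into at most $m-1$ intervals on which $v$ is monotone.

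Replace $W$ by the convex hulls of the sites in these intervals. On each hull $|v|\le4\varepsilon$, by (3.1). Repeat the step on any hull with $M>8\sqrt d\,\varepsilon$. A coordinate that has been treated is never selected again on a subinterval, so the process stops after at most $d$ rounds. □

## 4. The structure of the solutions to (A)

**Theorem 4.1.** *Assume Condition 2.3, and let $\eta$ solve (A). The sites can be covered by at most $CNL$ disjoint dyadic intervals $I$, each of which either contains just one site or satisfies*
$$|I|^{2m-1}\sum_{t_i\in\operatorname{int}I}|\mu_i|\le2\varepsilon/\gamma.\tag{4.2}$$

**Proof:** Consider a run as in Section 3. For $j\ge0$, let
$$\Phi_j:=\varepsilon^2\,2^{j(2m-1)},\qquad\Omega_j:=\{t\in\Omega:|F(t)|\le\Phi_j\}.$$
Since $F$ is monotone, the $\Omega_j$ are nested intervals, possibly empty. Call a dyadic interval of level $j$ *tame* if it is contained in $\Omega_j$. By Lemma 3.2(i), tame intervals satisfy (4.2).

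By Lemma 3.2(ii), there is $j^*\le CL$ such that $\Omega_{j^*}=\Omega$ and $2^{-j^*}<h$. Every site in $\Omega$ then lies in a tame interval of level $j^*$. For each such site, select the largest tame interval that contains it. Distinct selected intervals are disjoint, and their levels lie in $1{:}j^*$.

We claim that at most $C$ intervals are selected at each level. Let $I$, of level $j$, be selected for the site $x$.

If $x\in\Omega_{j-1}$, then the parent of $I$ meets the interval $\Omega_{j-1}$ but is not contained in it. There are at most two such parents.

Otherwise $x\in\Omega_j\setminus\Omega_{j-1}$. This set is a union of at most $C$ intervals to which Lemma 3.3 applies with $\Phi\ge\Phi_{j-1}$. Its sites are therefore covered by $C$ intervals of length $C2^{-j}$, and these meet at most $C$ dyadic intervals of level $j$. This proves the claim.

Thus each run contributes at most $CL$ intervals. The sites not yet covered are the ends of runs and the sites of runs with fewer than $2m$ indices. There are at most $2mN$ of them, and we give each a sufficiently short dyadic interval of its own. □

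The data allowed by Condition 2.3 have $nd$ degrees of freedom. The next theorem shows that the corresponding solutions nevertheless form a small set.

We use the following result of Birman and Solomyak [BS67]. For an integer $r\ge2$ and $0<\delta\le1$, the unit ball of the Sobolev space $W_1^r[0\,..\,1]$ can be covered by $\exp(C_r\delta^{-1/r})$ balls of radius $\delta$ in the uniform norm. By smoothing, the same holds for the set of functions $\sum_ic_i(\cdot-x_i)_+^{r-1}$ with $0<x_i<1$ and $\sum|c_i|\le1$.

**Theorem 4.3.** *Fix the sites, $S$, $\varepsilon$, $\gamma$ and $H$. Let $\mathcal Y$ be the set of all sequences $(\eta(t_i))$ such that $\eta$ solves (A) for some data and tolerances satisfying Condition 2.3. For $0<\delta\le\varepsilon$, the set $\mathcal Y$ can be covered by*
$$\exp\Big(CNL\Big(\frac{\varepsilon}{\gamma\delta}\Big)^{1/(2m)}\Big)$$
*balls of radius $\delta$ in the norm $\max_i|y_i|$.*

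**Proof:** The intervals in Theorem 4.1 depend on $\eta$, so we first count the partitions of the sites that they can induce. Call a nonempty intersection of the set of sites with a dyadic interval a *block*. Under inclusion, the blocks form a binary tree, in which every block with more than one site has exactly two children. A partition into at most $M$ blocks is the set of leaves of a rooted subtree with at most $2M-1$ nodes. That subtree is determined by recording, in preorder, which of its nodes are leaves. So there are at most $4^M$ such partitions, and here $M\le CNL$.

Now fix a partition and one of its blocks. If the block comes from an interval $I$ satisfying (4.2), write $\eta=q+g$ on $I$, with $q$ a polynomial curve of order $2m$ and
$$g:=\frac{(-1)^m}{(2m-1)!}\sum_{t_i\in\operatorname{int}I}\mu_i\,(\cdot-t_i)_+^{2m-1}.$$
We may take $I$ to be the smallest dyadic interval containing the block, since this preserves (4.2). For a block with one site, take instead $g=0$ and $q$ constant.

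Put $x:=\varepsilon/(\gamma\delta)\ge1$. Rescale $I$ to unit length and apply the result of [BS67] to each coordinate. This covers the possible $g$ by $\exp(Cx^{1/(2m)})$ uniform balls of radius $\delta/2$.

On the block, $|q(t_i)-S_i|\le C\varepsilon/\gamma$. So the restrictions of the possible $q$ to the block form a set of diameter at most $C\varepsilon/\gamma$ in a normed space of dimension at most $2md$. It is covered by $(Cx)^{2md}$ balls of radius $\delta/2$.

Multiplying over the blocks and summing over the partitions completes the proof. □

## 5. The number of knots for random tolerances or random data

Define the **slack** of a point $y\in\mathbb R^d$ in the $i$th constraint by $s_i(y):=\varepsilon_i-|y-z_i|$. In the next lemma, a constraint is assumed to be almost as likely to be violated as to be nearly active. A fixed curve is then unlikely to satisfy all the constraints while nearly touching many of them.

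**Lemma 5.1.** *Fix the sites, $S$, $\varepsilon$, $\gamma$ and $H$, and let the pairs $(z_i,\varepsilon_i)$ be random and independent. Suppose that, for some $0<\delta\le\varepsilon$, $a\ge1$ and $b\ge0$,*
$$\mathbf P\big(|s_i(y)|\le\delta\big)\le a\,\mathbf P\big(s_i(y)<-\delta\big)+b\qquad\text{for all } i \text{ and } y.\tag{5.2}$$
*Then, for $x\ge0$, the probability that Condition 2.3 holds and*
$$K>2a\Big(CNL\Big(\frac{\varepsilon}{\gamma\delta}\Big)^{1/(2m)}+nb+x\Big)$$
*is at most $e^{-x}$.*

**Proof:** Let $\psi(s)$ equal $0$ for $s<-\delta$, $1+1/a$ for $|s|\le\delta$, and $1$ for $s>\delta$. By (5.2), $\mathbf E\,\psi(s_i(y))\le1+b$ for every $y$. Let $\mathcal N$ be the nonrandom set of centers of the balls in Theorem 4.3, and put
$$\Sigma:=\sum_{(y_i)\in\mathcal N}\ \prod_{i=1}^n\psi(s_i(y_i)).$$
By independence, $\mathbf E\,\Sigma\le\#\mathcal N\,e^{nb}$.

If Condition 2.3 holds, then some $(y_i)\in\mathcal N$ has $|y_i-\eta(t_i)|\le\delta$ for all $i$. For this sequence, $s_i(y_i)\ge-\delta$ at every site. Also $s_i(y_i)\le\delta$ at every knot, since the constraint is active there. Hence
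$$\Sigma\ge(1+1/a)^K\ge e^{K/(2a)},$$
and Markov's inequality finishes the proof. □

We now state the main result.

**Theorem 5.3.** *Let the data and the distinct sites be arbitrary, and let $\varepsilon>0$ and $0<\theta\le1$. With $\chi_1,\dots,\chi_n$ independent exponential random variables of mean $1$, let*
$$\varepsilon_i:=(1+\theta)\varepsilon-\frac{\theta\varepsilon}{2}\min\Big\{1,\frac{\chi_i}{\log n}\Big\}.\tag{5.4}$$
*Then, for every $x\ge0$, with probability at least $1-e^{-x}$,*
$$K\le C\,N_\varepsilon(z)\,L\,(\theta^{-2}\log n)^{1/(2m)}+Cx.$$
*In particular, (1.1) holds.*

**Proof:** Let $S$ attain $N_\varepsilon(z)$. The tolerances lie in $[(1+\theta/2)\varepsilon\,..\,(1+\theta)\varepsilon]$, so Condition 2.3 always holds with $\gamma=\theta/2$. Put $\delta:=\theta\varepsilon/(4\log n)$. For $r$ in this interval,
$$\mathbf P(\varepsilon_i\le r)=\exp\Big(-\frac{(1+\theta)\varepsilon-r}{2\delta}\Big).$$
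The only atom is at the left end, and it has mass $1/n$.

Let $r:=|y-z_i|$. If $r-\delta>(1+\theta/2)\varepsilon$, then $\mathbf P(\varepsilon_i\le r+\delta)\le e\,\mathbf P(\varepsilon_i<r-\delta)$. Otherwise $\mathbf P(\varepsilon_i\le r+\delta)\le e/n$. So (5.2) holds with $a=e$ and $b=e/n$. Now apply Lemma 5.1, and integrate over $x$ to obtain (1.1). □

In the next theorem the tolerances are equal, and the randomness comes from the data.

**Theorem 5.5.** *Let $z_i=g_i+\xi_i$, with the $g_i$ fixed and the $\xi_i$ independent. Let $0<\sigma<\varepsilon$, $0<\theta\le1$, and $\varepsilon_i=(1+\theta)\varepsilon$ for all $i$. Put $N:=N_{\varepsilon-\sigma}(g)$, and define $L$ with $H:=\max|g_i-g_j|+2\sigma$.*

*(i) If $|\xi_i|\le\sigma$ and each $\xi_i$ has a density bounded by $\beta\sigma^{-d}$, then*
$$\mathbf EK\le C\big(\theta^{-1/(2m)}+\beta\varepsilon/\sigma\big)\,(NL)^{2m/(2m+1)}\,n^{1/(2m+1)}.$$

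*(ii) If the coordinates of each $\xi_i$ are independent centered normal variables of variance $\rho^2$, and $\sigma=\rho(\sqrt d+2\sqrt{\log n})$, then*
$$\mathbf EK\le C\,NL\Big(\frac{\varepsilon\log n}{\theta\sigma}\Big)^{1/(2m)}.$$

**Proof:** Let $S$ attain $N_{\varepsilon-\sigma}(g)$. Condition 2.3 holds with $\gamma=\theta$ whenever all $|\xi_i|\le\sigma$. The event $|s_i(y)|\le\delta$ says that $z_i$ lies in a spherical shell about $y$ of thickness $2\delta$.

(i) Any sphere meets a ball of radius $\sigma$ in a set of area at most $C\sigma^{d-1}$. So (5.2) holds with $a=1$ and $b=C\beta\delta/\sigma$. If $NL\le n$, apply Lemma 5.1 with $\delta:=\varepsilon(NL/n)^{2m/(2m+1)}$. If $NL>n$, use $K\le n$.

(ii) By Gaussian concentration, $\mathbf P(|\xi_i|>\sigma)\le n^{-2}$. Let $\delta:=\rho^2/\sigma$, so that $c\sigma/\log n\le\delta\le\rho$. Take the part of the shell within $\sigma$ of $g_i$, and move each of its points radially away from $y$ by $3\delta$. This map is one-to-one and does not decrease volume. Its image lies in the set where $s_i(y)<-\delta$. It lowers the logarithm of the density by at most
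$$\frac{6\sigma\delta+9\delta^2}{2\rho^2}<8.$$
Hence (5.2) holds with $a=e^8$ and $b=n^{-2}$, and Lemma 5.1 applies. Condition 2.3 fails with probability at most $1/n$, which adds at most $1$ to $\mathbf EK$. □

## 6. The number of knots for perturbations adapted to the data

If the perturbation may depend on the data, then the factor $(\log n)^{1/(2m)}$ disappears.

**Theorem 6.1.** *Let the data and the distinct sites be arbitrary, let $\varepsilon>0$ and $0<\theta\le1$, and put $K_0:=C\theta^{-1/m}N_\varepsilon(z)L$.*

*(i) There are data $\tilde z$ with $|\tilde z_i-z_i|\le\theta\varepsilon/2$ for which (A), with all tolerances equal to $(1+\theta/2)\varepsilon$, has $K\le K_0$.*

*(ii) If $d=1$, there are tolerances in $[\varepsilon\,..\,(1+\theta)\varepsilon]$ for which (A), with the original data, has $K\le K_0$.*

**Proof:** Let $\eta$ solve (A) for the data $z$ and the tolerances $(1+\theta/2)\varepsilon$. Apply Theorem 4.1 with $\gamma=\theta/2$, and let $k:=\lceil(16/\theta^2)^{1/(2m)}\rceil$. Cut the interior of each $I$ that satisfies (4.2) into at most $2k$ open *cells*, each of length at most $|I|/k$ and carrying at most $1/k$ of the sum in (4.2).

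For each cell, consider the sum over its sites of the vectors
$$(|\mu_i|,\ \mu_i,\ t_i\mu_i,\ \dots,\ t_i^{2m-1}\mu_i)\in\mathbb R^{2md+1}.$$
By Carathéodory's theorem for cones, this sum is also a combination of the same vectors with coefficients $c_i\ge0$, of which at most $2md+1$ are nonzero. Put $c_i:=1$ at the sites that lie in no cell, and let
$$\tilde\eta:=\eta+\frac{(-1)^m}{(2m-1)!}\sum_i(c_i-1)\,\mu_i\,(\cdot-t_i)_+^{2m-1}.$$
Since the moments agree, the contribution of each cell vanishes outside that cell. Inside it, the contribution is at most $2(4\varepsilon/\theta)k^{-2m}\le\theta\varepsilon/2$. So $\tilde\eta$ is a natural spline within $\theta\varepsilon/2$ of $\eta$. Its multipliers are $c_i\mu_i$, and it has at most $CkN_\varepsilon(z)L$ knots.

For (i), take $\tilde z_i:=z_i+\tilde\eta(t_i)-\eta(t_i)$. For (ii), take $\varepsilon_i:=|\tilde\eta(t_i)-z_i|$ at the knots of $\tilde\eta$ and $\varepsilon_i:=(1+\theta)\varepsilon$ elsewhere. At these knots, $z_i-\tilde\eta(t_i)$ has the sign of $z_i-\eta(t_i)$. In both cases $\tilde\eta$ is a solution, by Proposition 2.2. □

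## 7. Examples

The following examples show how far the upper bounds are sharp. We take $d=1$. Placing the data on a line gives the same examples for any $d$.

**Example 7.1.** *For any $n>m$ sites and any tolerances in $[\varepsilon\,..\,2\varepsilon]$, there are data with $H\le5\varepsilon$, $N_\varepsilon(z)\le2$ and $K\ge n-m$.*

**Proof:** Take $\mu_i>0$ for $i>m$, and determine $\mu_1,\dots,\mu_m$ by $\sum_i\mu_it_i^r=0$ for $r=0{:}m-1$. These are the multipliers of the natural spline
$$f:=\frac{(-1)^m}{(2m-1)!}\sum_i\mu_i(\cdot-t_i)_+^{2m-1}.$$
Scale them so that $|f|\le\varepsilon/2$ on $[0\,..\,1]$. Let $\eta:=f-3\varepsilon/2$ and $z_i:=\eta(t_i)+\varepsilon_i\operatorname{sign}\mu_i$. Then $\eta$ solves (A), by Proposition 2.2. We have $|z_i|\le\varepsilon$ for $i>m$, and one polynomial interpolates the first $m$ data. □

The next example shows that no choice of tolerances removes the factor $L$.

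**Example 7.2.** *Let $m\ge2$, $n\ge3$, $h\le1/n$ and $H\ge12\varepsilon$. Let $t_1=0$, and let $t_2=h,\dots,t_n=1$ be equally spaced. Let $z=(H,0,\dots,0)$, so that $N_\varepsilon(z)\le2$. If a natural spline $f$ with $K$ knots is within $3\varepsilon$ of the data, then*
$$K+1\ge c\min\Big\{n,\ \log\frac{H}{\varepsilon nh}\Big\}.$$
*In particular, $K+1\ge c\min\{n,L\}$ when $H/(\varepsilon h)\ge n^2$.*

**Proof:** Let $\ell\ge1/n$ be the spacing. We may assume that $2m(K+1)<n$. Among the first $2m(K+1)$ sites after $t_1$, there are $2m$ consecutive ones that are not knots. Across them, $f$ is a single polynomial. Hence $\ell^r|f^{(r)}|\le C\varepsilon$ at the first of them, for $r\le2m-2$.

The piece on $[t_{i-1}\,..\,t_i]$ is determined by these derivatives at $t_i$ and by $f(t_{i-1})$. So each step to the left multiplies the bound by at most $C$, and $\ell^r|f^{(r)}(t_2)|\le C^{K+1}\varepsilon$. Since $m\ge2$, we have $f^{(2m-2)}(0)=0$, and this determines the first piece. Therefore
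$$H/2\le|f(0)-f(h)|\le C\sum_{r=1}^{2m-2}h^r|f^{(r)}(h)|\le C^{K+1}\varepsilon nh.\qquad\square$$

To show that the two logarithmic factors in (1.1) occur together, we repeat the situation of Example 7.1 on many scales. This is done with an Euler spline on a geometric mesh (compare [M76]) whose values and multipliers have opposite signs.

**Lemma 7.3.** *Let $m\ge2$. There are $\lambda>1$, $\alpha>0$ and a spline $v\in C^{2m-2}(0\,..\,\infty)$ of order $2m$ with $v(\lambda t)=-v(t)$ and $v(1)=-3/2$, whose knots are the points $\lambda^j$, $j\in\mathbb Z$, with multipliers $\alpha(-1)^j\lambda^{j(1-2m)}$.*

**Proof:** Let $R(x):=(-1)^mx(x-1)\cdots(x-2m+1)$. Under the substitution $s=\log t$, the operator $(-1)^mt^{2m}(d/dt)^{2m}$ becomes $R(d/ds)$. For $\omega>0$,
$$R(\mathrm i\omega)=\prod_{j=0}^{2m-1}(\omega+\mathrm ij)$$
has argument $\sum_j\arctan(j/\omega)$. At $\omega=1$ this sum is at least $\arctan1+\arctan2+\arctan3=\pi$, and it tends to $0$ as $\omega\to\infty$. So $R(\mathrm i\omega)<0$ for some $\omega\ge1$. For this $\omega$, let
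$$V(s):=\sum_{l\in\mathbb Z,\ l\text{ odd}}\frac{e^{\mathrm il\omega s}}{R(\mathrm il\omega)},\qquad T:=\pi/\omega.$$
Then $V$ is real and $V(s+T)=-V(s)$. As distributions, $R(d/ds)V=T\sum_j(-1)^j\delta_{jT}$.

The factors with $j=0,1$ give $|R(\mathrm i\omega)/R(\mathrm il\omega)|\le\sqrt2/l^2$. Since $\sqrt2\,(\pi^2/8-1)<1$, the terms with $l=\pm1$ dominate, and $V(0)<0$. Take $\lambda:=e^T$, and let $v(t)$ be the appropriate positive multiple of $V(\log t)$. □

**Lemma 7.4.** *Let $m\ge2$. There are positive constants $k_0,c_0,C_0$ such that the following holds for large $n$ and integers $k_0\le k\le n$. With $\nu:=k\lceil\log n\rceil+2m+2$, there are points $\tau_1<\dots<\tau_\nu$ in $(0\,..\,1)$, numbers $|y_j|\le C$ and signs $\zeta_j=\pm1$ with these properties.*

*(i) $1\le-\zeta_jy_j\le2$, except possibly for the first $m+1$ and the last $m+1$ indices.*

*(ii) Let $n$ sites, with tolerances at most $2$, form $\nu$ nonempty clusters, the $j$th lying in $[\tau_j\,..\,\tau_j+n^{-C_0}]$. Let $Z_j$ be the intersection of the intervals $[z_i-\varepsilon_i\,..\,z_i+\varepsilon_i]$ over the $j$th cluster. Suppose, for each $j$, that $|Z_j|\ge1$, and that the lower end of $Z_j$ (if $\zeta_j=1$) or its upper end (if $\zeta_j=-1$) is within $c_0k^{-2m}$ of $y_j$. Then $K\ge\nu$.*

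**Proof:** We construct a reference spline, show that the signs of its multipliers are stable, and then pass to clusters.

*The reference spline.* Fix $0<w<\frac12\log\lambda$ such that $-2\le v\le-1$ on $[e^{-w}\,..\,e^w]$, and let
$$v_k(t):=\frac1k\sum_{l=0}^{k-1}v(e^{-lw/k}t).$$
Its knots are the points $\tau=\lambda^re^{lw/k}$, $r\in\mathbb Z$, $l=0{:}k-1$. At such a knot, the multiplier is $(\alpha/k)(-1)^r\tau^{1-2m}$, and $-2\le(-1)^rv_k(\tau)\le-1$.

Let $x_0:=\lambda^{-\lceil\log n\rceil}$. Keep the $k\lceil\log n\rceil$ knots in $[x_0\,..\,\lambda^{-1/2}]$, and extend the polynomial pieces just outside the first and last of them indefinitely. Add $m+1$ equally spaced points in $[x_0/4\,..\,x_0/2]$, and $m+1$ in $[\lambda^{-1/2}\,..\,\lambda^{-1/4}]$. All these points together are the $\tau_j$.

At the added points, add outward-directed truncated powers of degree $2m-1$, so as to obtain a natural spline $\eta_0$. This is possible because, at each end, the $m+1$ polynomials $(\cdot-\tau_j)^{m-1}$ span the polynomials of order $m$. Their one linear relation has no zero coefficient. Since $|v_k^{(r)}(t)|\le Ct^{-r}$ for $r<2m$, adding a suitable multiple of that relation makes each new multiplier comparable in size to $\tau_j^{1-2m}$. The values at the new points are then bounded by $C$.

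Let $y_j$ and $\mu_j^0$ be the values and multipliers of $\eta_0$, and let $\zeta_j:=\operatorname{sign}\mu_j^0$. Then (i) holds, and
$$|\mu_j^0|\ge\frac ck\,\tau_j^{1-2m},\qquad\tau_{j+1}-\tau_j\ge\frac ck\,\tau_j,\qquad\Big|\log\frac{\tau_i}{\tau_j}\Big|\le C+\frac{C|i-j|}k.$$

*Stability of the signs.* Let $M_i$ be the B-spline of order $m$ with knots $\tau_i,\dots,\tau_{i+m}$ and integral $1$. Let $G$ be the Gram matrix of the functions $(\tau_{i+m}-\tau_i)^{1/2}M_i$. By [dB76], [D77], $|G^{-1}_{ij}|\le Cq^{|i-j|}$, where $C$ and $q<1$ depend only on $m$.

The natural spline with values $\Delta y=(\Delta y_j)$ at the $\tau_j$ has its $m$th derivative in the span of the $M_i$. By (2.1), its multipliers are therefore $P^TG^{-1}P\,\Delta y$, where $P$ is the matrix of scaled divided differences
$$(P\,\Delta y)_i:=m!\,(\tau_{i+m}-\tau_i)^{1/2}\,[\tau_i,\dots,\tau_{i+m}]\,\Delta y.$$
The matrix $P$ is banded, and $|P_{ij}|\le C(\tau_j/k)^{1/2-m}$. Hence, for $k\ge k_0$,
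$$\sum_j|(P^TG^{-1}P)_{ij}|\le Ck^{2m-1}\sum_j(\tau_i\tau_j)^{1/2-m}q^{|i-j|}\le Ck^{2m-1}\tau_i^{1-2m}.$$
Let $\eta_*$ be the natural spline whose value at $\tau_j$ is the end of $Z_j$ specified in (ii). If $c_0$ is small, its multipliers satisfy $|\mu_j^*-\mu_j^0|\le|\mu_j^0|/2$.

*Passage to clusters.* Put $\varsigma:=n^{-C_0}$. The exponents $C$ below do not depend on $C_0$. The gaps between the $\tau_j$ are at least $n^{-C}$. The multipliers, the energy and the Lipschitz constant of $\eta_*$ are at most $n^C$.

Adding to $\eta_*$ disjoint smooth bumps, equal to $\zeta_jn^C\varsigma$ on the $j$th cluster, gives a function that satisfies all the constraints. So a solution $\eta$ to (A) has $J(\eta)\le J(\eta_*)+n^C\varsigma$. Since $\eta$ is bounded by $C$ at the sites, its Lipschitz constant is also at most $n^C$. The constraints then give $\zeta_j(\eta-\eta_*)(\tau_j)\ge-n^C\varsigma$. By (2.1),
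$$J(\eta-\eta_*)=J(\eta)-J(\eta_*)-2\sum_j\mu_j^*(\eta-\eta_*)(\tau_j)\le n^C\varsigma.$$

Suppose that the $j$th cluster contains no knot of $\eta$. Within distance $n^{-C}$ of $\tau_j$, the function $(\eta-\eta_*)^{(m)}$ then consists of two polynomials of order $m$, whose $(m-1)$st derivatives differ by $|\mu_j^*|\ge c/n$. This forces $J(\eta-\eta_*)\ge n^{-C}$, a contradiction when $C_0$ is large. □

In the last two examples, the sites in each cluster are spaced $n^{-C_0-1}$ apart. Since $H\le C\varepsilon$ there, $L$ is comparable to $\log n$.

**Example 7.5.** *Let $m\ge2$ and let $n$ be large. Let the tolerances be independent, with any common distribution on $[\varepsilon\,..\,2\varepsilon]$, which may depend on $n$. Then there are $n$ sites and data, with $N_\varepsilon(z)\le2m+3$ and $L\le C\log n$, for which*
$$K\ge c\,L\Big(\frac{\log n}{\log\log n}\Big)^{1/(2m)}$$
*with probability at least $1/2$.*

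**Proof:** We may take $\varepsilon=1$. Let $Q(x):=\inf\{y:\mathbf P(\varepsilon_1\le y)\ge x\}$ and $B:=\lceil(\log n)^3\rceil$. Let $l^*$ be the largest integer with $B^{2l^*}\le\sqrt n$, so that $l^*$ is comparable to $\log n/\log\log n$. Since $1\le Q\le2$, there is $0\le l<l^*$ with
$$Q(B^{-2l})-Q(B^{-2l-2})\le1/l^*.$$
Put $\hat\varepsilon:=Q(B^{-2l})$ and $M:=B^{2l+1}\le\sqrt n$. The minimum of $M$ tolerances is less than $Q(B^{-2l-2})$ with probability at most $1/B$. It exceeds $\hat\varepsilon$ with probability at most $e^{-B}$.

Apply Lemma 7.4 with $k:=\lfloor(c_0l^*)^{1/(2m)}\rfloor$, so that $\nu\le(\log n)^2$. Put $M$ sites in the $j$th cluster, all with the datum $y_j+\zeta_j\hat\varepsilon$. Put the remaining $n-\nu M$ sites in the first cluster, with the datum $y_1+\zeta_1/2$.

By Lemma 7.4(i), the data lie in $[-1\,..\,1]$ outside the $2m+2$ end clusters. On each of those clusters they are within $1$ of a constant. Hence $N_1(z)\le2m+3$.

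With probability at least $1-2\nu/B\ge1/2$, all $\nu$ minima lie in $[\hat\varepsilon-1/l^*\,..\,\hat\varepsilon]$. The hypotheses of Lemma 7.4(ii) then hold, and $K\ge k\log n$. □

The same construction shows that the dependence on $n$ in Theorem 5.5(i) is sharp up to a factor $(\log n)^{1/(2m+1)}$.

**Example 7.6.** *Let $m\ge2$, $\varepsilon=\theta=1$ and $\sigma=1/2$, and let the noise be uniform on $[-\sigma\,..\,\sigma]$. For large $n$, there are sites and $g$ in Theorem 5.5, with $N\le2m+3$ and $L\le C\log n$, for which*
$$\mathbf EK\ge c\,(\log n)^{(2m-1)/(2m+1)}\,n^{1/(2m+1)}.$$

**Proof:** Apply Lemma 7.4 with $k:=\lfloor c_1(n/\log^2n)^{1/(2m+1)}\rfloor$. Put at least $\lfloor n/\nu\rfloor$ sites in each cluster, and let $g_i:=y_j+3\zeta_j/2$ on the $j$th. Then $|g_i|\le1/2$ outside the end clusters, so $N\le2m+3$.

The hypotheses of Lemma 7.4(ii) hold if, for every $j$, the $j$th cluster contains a site with $\zeta_j\xi_i\ge1/2-c_0k^{-2m}$. This fails with probability at most $\nu\exp(-c_0k^{-2m}\lfloor n/\nu\rfloor)$, which is at most $1/n$ when $c_1$ is small. Hence $\mathbf EK\ge\frac12k\log n$. □
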